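\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\Real}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{The Price of Residual Monitors in Networked Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stealthy reachable sets are usually minimized over one kind of monitor: an observer followed by a quadratic threshold on its residual. We ask how much this restriction loses against arbitrary causal monitors, when false alarms are not allowed. We consider linear time-invariant plants of order $n$ in steady-state operation, with peak-bounded perturbations, nonsingular sensor noise, and the usual conditions for a stable Kalman filter. The \emph{price} of a monitor is the factor by which the perturbation bounds must be inflated to explain all the data it accepts. We show that one weighted Kalman monitor has price at most $(2n+1)^2+\epsilon$. Its stealthy reachable set is within this factor of the optimal one, simultaneously for all stabilizing linear time-invariant controllers and all sets of attacked sensors. No observer with a quadratic threshold can guarantee a price below $(2n+1)^2$. For some stable plants with high-order controllers, every such monitor enlarges the reachable set by nearly $(2n-1)^2$ in every direction. Adding a linear residual filter, of order bounded in terms of the plant dimensions, lowers the worst-case price to between $2n+1$ and $6n+2$. In contrast, the monitors given by the matrix inequalities of Murguia, Shames, Ruths and Ne\v{s}i\'c have unbounded price already for $n=2$.
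\end{abstract}

\noindent\textbf{Keywords:} Networked control systems; attack monitors; security metrics; stealthy reachable sets; Kalman filter.

\section{Introduction}

An attacker who tampers with the sensors of a networked control system, and wants to go unnoticed, has to keep the system's monitor silent. The monitor thus limits the damage that can be done. A natural measure of that damage is the set of states that such \emph{stealthy attacks} can reach \cite{HR,Mo,MSRN}.

Murguia, Shames, Ruths and Ne\v{s}i\'c \cite{MSRN} develop this idea for Linear Time-Invariant (LTI) plants with peak-bounded perturbations. They propose two security metrics, the volume of the stealthy reachable set and its distance to critical states, and optimize ellipsoidal bounds on them by Linear Matrix Inequalities (LMIs). Their monitor is an observer with gain $L$ followed by a test $r_k^T\Pi r_k\le1$ on the residual, and it may not raise false alarms. The design depends on which sensors are attacked. Since the defender does not know this, they suggest choosing among the designs through a matrix game with one row per subset of sensors.

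This paper asks \emph{what is lost by searching only over the pairs $(L,\Pi)$}. With bounded perturbations there is a best monitor without false alarms: it raises an alarm as soon as no admissible perturbation explains the data. This is the set-membership, or model invalidation, test \cite{HO,Schweppe}, and in general it uses the whole data record. One might expect the gap between it and the best pair $(L,\Pi)$ to grow without bound with the number of sensors or with the time constants of the plant. We show that the order $n$ of the plant alone bounds the gap, and we find the worst case. We measure the gap by the \emph{price} of a monitor (Definition~\ref{def:price}), which bounds the factor by which the monitor dilates the optimal stealthy reachable set.

Two earlier results are closest to our method. Ding et al.\ \cite{Ding} and Liu and Zhou \cite{LZ} show that, for energy-based fault detection criteria, one Riccati filter is optimal for all fault directions. That filter makes the map from perturbations to residual co-inner, and we use it too. Boyd and Doyle \cite{BD} show that the peak gain of a scalar system of order $n$ is at most $2n+1$ times its $\mathcal H_\infty$ norm, and that all-pass systems with widely separated poles approach this bound. We use their inequality and their extremal systems. Our lower bounds need more, because they must hold for every observer and every filter that the designer might choose.

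The \emph{main contributions}, all for steady-state operation under Assumption~\ref{ass}, are the following: 1) we give one Kalman monitor of price at most $(2n+1)^2+\epsilon$, which depends neither on the controller nor on the attacked sensors (Theorem~\ref{thm:kalman}); 2) we prove that the constant $(2n+1)^2$ is optimal among the pairs $(L,\Pi)$, and that with a high-order controller all pairs can lose nearly $(2n-1)^2$ in every direction of the reachable set (Theorem~\ref{thm:lower}); 3) we prove that residual filters of bounded order reduce the worst-case price to order $n$, and no further (Theorem~\ref{thm:filter}); 4) we show that the monitor LMIs of \cite{MSRN} admit no guarantee in terms of $n$ (Proposition~\ref{prop:lmi}).

Other work optimizes within a fixed architecture or compares particular detectors. Hashemi and Ruths \cite{HR} co-design observer and feedback gains under Gaussian noise. Stafstr\"om et al.\ \cite{Staf} bound the attacked estimation error by peak-to-peak norms and design observers to reduce that bound. The chi-squared and CUSUM detectors are compared in \cite{MR}, and low-pass residual filters are studied in \cite{HVPR}. We know of no earlier bound that compares a residual monitor with all monitors without false alarms, uniformly over plants of a given order.

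Section 2 contains two lemmas on peak gains, and Section 3 describes the system and the monitors. Section 4 introduces the price and bounds it from below. Section 5 gives the synthesis results, and Section 6 concludes. Two longer arguments are in the appendix.

\section{Preliminaries}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. We identify a summable matrix sequence $(f_l)_{l\in\mathbb Z}$ with the function $f(\lambda)=\sum_lf_l\lambda^l$ on the unit circle, so that $\lambda$ is the unit delay. Put $\|f\|_1:=\sum_l\|f_l\|$ and $\|f\|_\infty:=\max_{|\lambda|=1}\|f(\lambda)\|$. The response $f*s$ to a signal $s$ satisfies $\sup_k|(f*s)_k|\le\|f\|_1\sup_k|s_k|$, and for real scalar $f$ this bound is attained. The pointwise adjoint of $f$ is $f^*$. A causal $U$ is \emph{co-inner} if $UU^*=I$.

The first lemma is the inequality of \cite{BD}. We repeat the standard proof to obtain the matrix form that we need.

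\begin{lemma}\label{lem:BD}
If $f_l=C_fA_f^{l-1}B_f$ for $l\ge1$, with $A_f$ of size $p$, then $\sum_{l\ge1}\|f_l\|_F\le2p\|f\|_\infty$. In particular, a rational $f$ of McMillan degree $p$ with no poles on the unit circle satisfies $\|f\|_1\le(2p+1)\|f\|_\infty$.
\end{lemma}

\begin{proof}
The Hankel operator $[f_{i+j+1}]_{i,j\ge0}$ has rank at most $p$. It is a compression of convolution by $f$, so its norm is at most $\|f\|_\infty$. Hence it is a sum of at most $p$ terms $\sigma xy^*$, with $0\le\sigma\le\|f\|_\infty$ and unit block vectors $x=(x_i)$, $y=(y_i)$. Its blocks $(i,i)$ and $(i,i+1)$ list every $f_l$, $l\ge1$, once. Each term contributes at most $\sigma\sum_i|x_i|(|y_i|+|y_{i+1}|)\le2\sigma$ to the sum of their Frobenius norms. For the last claim, treat the positive and the negative lags separately.
\end{proof}

For $p\ge1$ and $t>0$, define $z_0:=0$ and
\begin{equation}\label{eq:b}
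z_i:=\tanh((2i-1)t),\qquad b(\lambda):=\prod_{i=1}^p\frac{z_i-\lambda}{1-z_i\lambda},\qquad \gamma:=(\tanh t)^p .
\end{equation}
The next lemma shows that no stable, stably invertible filter can make the all-pass function $b$ well conditioned in the peak norm.

\begin{lemma}\label{lem:cond}
Let $\omega$ be a real rational function with no zeros or poles in $|\lambda|\le1$. Then
\[
\|b\omega\|_1\,\|1/(b\omega)\|_1\ \ge\ \frac{\gamma^2(2p+1)^2}{1+(2p+1)\sqrt{1-\gamma^2}} .
\]
The right-hand side is independent of $\omega$ and tends to $(2p+1)^2$ as $t\to\infty$.
\end{lemma}

\begin{proof}
We may assume $\omega>0$ on $[0,1]$. Let $\rho_j:=\tanh(2jt)$ for $0\le j\le p$. Then $b(\rho_j)=\prod_i\tanh((2i-1-2j)t)$, so $(-1)^jb(\rho_j)\ge\gamma$. Put $\pi_j:=2$ for $j<p$ and $\pi_p:=1$. With $0^0=1$,
\[
\sum_{j=0}^p(-1)^j\pi_j\rho_j^{|l|}=\rho_0^{|l|}+\sum_{j=1}^p(-1)^j\big(\rho_j^{|l|}-\rho_{j-1}^{|l|}\big)\in[-1,1].
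\]
So the Poisson extension $f[\rho]:=\sum_lf_l\rho^{|l|}$ of any real scalar sequence $f$ satisfies $\|f\|_1\ge\sum_j(-1)^j\pi_jf[\rho_j]$. For $f=b\omega$, which is analytic in the disc, this gives
\begin{equation}\label{eq:fwd}
\|b\omega\|_1\ge\gamma\sum_j\pi_j\,\omega(\rho_j).
\end{equation}
Let $g:=1/(b\omega)$, which equals $\bar b/\omega$ on the circle, and let $\nu_\rho$ be the Poisson measure at $\rho$. By the Cauchy--Schwarz inequality,
\[
\Big|g[\rho]-\frac{b(\rho)}{\omega(\rho)}\Big|=\Big|\int\frac{\bar b-b(\rho)}{\omega}\,d\nu_\rho\Big|\le\|g\|_\infty\sqrt{1-b(\rho)^2}.
\]
Since $\|g\|_\infty\le\|g\|_1$ and $\sum_j\pi_j=2p+1$, we obtain
\[
\big(1+(2p+1)\sqrt{1-\gamma^2}\big)\|g\|_1\ge\gamma\sum_j\pi_j/\omega(\rho_j).
\]
Multiply this by \eqref{eq:fwd} and apply the Cauchy--Schwarz inequality once more.
\end{proof}

\section{System \& Monitor Description}

\subsection{System Dynamics}

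As in \cite{MSRN}, the attacked plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+Ev_k,\qquad \bar y_k=Cx_k+F\eta_k+\Gamma\delta_k,
\end{equation}
with $x_k\in\Real^n$, $v_k\in\Real^q$ and $\bar y_k,\eta_k\in\Real^m$. The columns of $\Gamma$ are the canonical basis vectors of the attacked sensors. We absorb the perturbation bounds into $E$ and $F$, so the set of admissible perturbations is
\[
\cD:=\{d=(v,\eta):\ |v_k|\le1,\ |\eta_k|\le1\text{ for all }k\}.
\]
A \emph{controller} is an LTI system from $\bar y$ to $u$, of any finite order, that makes the closed-loop matrix Schur.

In \cite{MSRN} the attack starts once the initial transients have decayed. We use the steady-state form of this assumption: time runs over $\mathbb Z$, all signals are bounded on $k\le0$, and $\delta_k=0$ for $k<0$. Each pair $(d,\delta)$ then determines one closed-loop trajectory, which we call a \emph{run}.

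\begin{assumption}\label{ass}
The pair $(A,C)$ is detectable, $F$ is invertible, and $(A,E)$ has no uncontrollable eigenvalue on the unit circle.
\end{assumption}

\subsection{Monitors and Stealthy Reachable Sets}

\begin{definition}
A monitor $\cM$ is any rule that decides at each time $k$, from the data $(u_j,\bar y_j)_{j\le k}$, whether to raise an alarm. It is feasible if it raises no alarm on any run with $d\in\cD$ and $\delta=0$. Its stealthy reachable set $\cR_{\Gamma,k}(\cM)$ consists of the states $x_k$ of all runs with $d\in\cD$ on which it never raises an alarm.
\end{definition}

The \emph{ideal monitor} raises an alarm at time $k$ exactly when the data up to $k$ differ from those of every attack-free run with $d\in\cD$. Denote its stealthy reachable set by $\cR^\star_{\Gamma,k}$. A feasible monitor is silent whenever the ideal one is. Hence
\begin{equation}\label{eq:ideal}
\cR^\star_{\Gamma,k}\subseteq\cR_{\Gamma,k}(\cM)
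\end{equation}
for every feasible $\cM$, even one that is nonlinear and designed for the given controller and $\Gamma$.

\subsection{Filter and Residual}

For a gain $L$ with $A-LC$ Schur, consider the observer and its residual
\[
\hat x_{k+1}=A\hat x_k+Bu_k+Lr_k,\qquad r_k=\bar y_k-C\hat x_k .
\]
Without attacks, the error $e=x-\hat x$ satisfies
\begin{equation}\label{eq:err}
e_{k+1}=Ae_k+Ev_k-Lr_k,\qquad r_k=Ce_k+F\eta_k .
\end{equation}
We write this stable system as $r=H_L*d$. It does not involve the controller. We study two classes of \emph{residual monitors}.
\begin{itemize}
\item A \emph{quadratic monitor} $(L,\Pi)$, with $\Pi>0$, raises an alarm if $r_k^T\Pi r_k>1$. This is the class of \cite{MSRN}.
\item A \emph{filtered monitor of order $N$} raises an alarm if $(\Phi*r)_k\notin\mathcal S$. Here $\Phi$ is a stable causal LTI filter with at most $N$ states and any number of outputs, and $\mathcal S$ is any fixed set. Examples are low-pass, moving-average and windowed chi-squared tests.
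\end{itemize}
A residual monitor \emph{accepts} a sequence $r$, bounded on $k\le0$, if $r$ never triggers an alarm.

\section{Analysis Tools: Price of a Monitor}

\subsection{Price and Reachable Sets}

\begin{definition}\label{def:price}
The price $\mu(\cM)$ of a feasible residual monitor is the infimum of the $c>0$ such that every accepted sequence equals $H_L*d$ for some $d\in c\cD$.
\end{definition}

The set $H_L*\cD$ is convex, and it is compact for pointwise convergence. So the infimum is attained when it is finite. This set is also bounded and nonzero, and all its elements are accepted, so $\mu\ge1$.

\begin{proposition}\label{prop:sandwich}
Let $\cM$ be a feasible residual monitor of finite price $\mu$. For every controller, every $\Gamma$ and every $k$,
\[
\cR^\star_{\Gamma,k}\subseteq\cR_{\Gamma,k}(\cM)\subseteq\mu\,\cR^\star_{\Gamma,k}.
\]
\end{proposition}

\begin{proof}
Consider a run $(d,\delta)$ with $d\in\cD$ and no alarms. Its residual is $r=H_L*d'$ for some $d'=(v',\eta')\in\mu\cD$. Let $e'$ be the corresponding bounded solution of \eqref{eq:err}, and put $x':=\hat x+e'$. Then
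\[
x'_{j+1}=Ax'_j+Bu_j+Ev'_j,\qquad \bar y_j=Cx'_j+F\eta'_j .
\]
So the runs $(d,\delta)$ and $(d',0)$ produce the same data. By linearity, so do $(d/\mu,\delta/\mu)$ and $(d'/\mu,0)$. Both $d/\mu$ and $d'/\mu$ lie in $\cD$, and therefore $x_k/\mu\in\cR^\star_{\Gamma,k}$. The first inclusion is \eqref{eq:ideal}.
\end{proof}

\begin{remark}
For quadratic monitors, the proposition also holds if the attacker need only remain stealthy up to a finite time. In the proof, replace $r$ by zero after that time.
\end{remark}

For a converse we use internal model controllers. Let $A$ be Schur and $B=I$. Define $x^u_{k+1}=Ax^u_k+u_k$ and $w:=\bar y-Cx^u$. Then $x^v:=x-x^u$ obeys $x^v_{k+1}=Ax^v_k+Ev_k$, so $|x^v_k|\le\bar x$ for a constant $\bar x$ that depends only on $(A,E)$. Moreover,
\[
w=H_0*d+\Gamma\delta,\qquad r=W_L*w,\qquad W_L:=I-\lambda C\big(I-\lambda(A-LC)\big)^{-1}L,
\]
and $W_L$ has the stable causal inverse $I+\lambda C(I-\lambda A)^{-1}L$. Let $Q$ be any strictly causal filter with finite impulse response. The controller that computes $x^u$ and applies $u_k=(Q*w)_{k+1}-A(Q*w)_k$ turns the loop into a cascade of stable systems. It gives
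\begin{equation}\label{eq:imc}
x=x^v+Q*w .
\end{equation}

\begin{proposition}\label{prop:converse}
Let $A$ be Schur, $B=I$ and $\Gamma=I$. If $(L,\Pi)$ is feasible and $0<c<\mu(L,\Pi)$, then $\cR_{\Gamma,k}(L,\Pi)\not\subseteq c\,\cR^\star_{\Gamma,k}$ for some controller and some $k$.
\end{proposition}

\begin{proof}
There is an accepted $r$ such that $w:=W_L^{-1}*r$ lies outside $cH_0*\cD$. Separation in the product topology gives a linear functional $\psi$, involving finitely many samples, with $\psi(w)>c\bar\psi$, where $\bar\psi:=\max_{d\in\cD}|\psi(H_0*d)|$. Setting $r$ to zero before a sufficiently remote time preserves acceptance and this inequality. After a shift, that time is $0$. Take $k$ beyond the support of $\psi$, and $Q$ such that the first entry of $(Q*w)_k$ is $\kappa\psi(w)$. The stealthy run $d=0$, $\delta=w$ reaches a state with first entry $\kappa\psi(w)$. On $\cR^\star_{\Gamma,k}$ this entry is at most $\kappa\bar\psi+\bar x$. Take $\kappa$ large.
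\end{proof}

\subsection{Limits of Quadratic Monitors}

\begin{theorem}\label{thm:lower}
Let $0<\epsilon<1$. There are plants of order $n$ that satisfy Assumption~\ref{ass}, have one sensor $(\Gamma=1)$, and have the following properties.
\begin{enumerate}
\item[(a)] For $n\ge1$, there is a plant on which every feasible $(L,\Pi)$ has $\mu(L,\Pi)\ge(2n+1)^2-\epsilon$.
\item[(b)] For $n\ge2$, there are a stable plant, a controller of unrestricted order and a time $k_0$ such that, for every feasible $(L,\Pi)$ and all $k\ge k_0$,
\[
\cR_{\Gamma,k}(L,\Pi)\supseteq\big((2n-1)^2-\epsilon\big)\cR^\star_{\Gamma,k}.
\]
\item[(c)] For $n\ge2$, there are a stable plant and a controller of order $n$ such that every feasible $(L,\Pi)$ satisfies $\Vol[\cR_{\Gamma,k}(L,\Pi)]\ge(n/20)^n\Vol[\cR^\star_{\Gamma,k}]$ for all large $k$.
\end{enumerate}
In (b) and (c), $\cR^\star_{\Gamma,k}$ is bounded and has positive volume.
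\end{theorem}

\begin{proof}
With one sensor, the test reads $|r_k|\le h:=\Pi^{-1/2}$, and
\[
W_L=\det(I-\lambda A)/\det\big(I-\lambda(A-LC)\big).
\]

(a) Use \eqref{eq:b} with $p=n$. Take $A=\diag(1/z_1,\dots,1/z_n)$, $B=I$, $C=(1,\dots,1)$, $E=0$ and $F=1$. Without attacks $r=W_L*\eta$, and $W_L=b\omega$ with $\omega$ as in Lemma~\ref{lem:cond}. Feasibility requires $h\ge\|W_L\|_1$. The only bounded $\eta$ that explains a bounded $r$ is $(1/W_L)*r$, so $\mu=h\|1/W_L\|_1$. Apply Lemma~\ref{lem:cond} with $t$ large.

(b) Use \eqref{eq:b} with $p=n-1$. Take $A=\diag(z_0,\dots,z_{n-1})$, $B=I$, $C=(1,\dots,1)$ and $F=\varphi>0$. Choose $E\in\Real^n$ by partial fractions so that $C(I-\lambda A)^{-1}E=b$. Then $H_0=[\lambda b,\ \varphi]$, and $\omega:=W_L$ is as in Lemma~\ref{lem:cond}. Feasibility requires $h\ge\|b\omega\|_1$.

The function $1/b$ has no positive lags. Let $f^K$ be its truncation to the lags $-K<l\le0$. Then $\|f^K\|_1\le2n$ and $\epsilon_K:=\|1-bf^K\|_1\to0$. Use the controller \eqref{eq:imc} in which row $i$ of $Q$ is $\kappa\lambda^{(2i-1)K}f^K$, $1\le i\le n$, and let $k\ge k_0:=2nK$. If the ideal monitor is silent, then $w$ agrees up to time $k$ with an element of $H_0*\cD$. Hence
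\begin{equation}\label{eq:smallcube}
\cR^\star_{\Gamma,k}\subseteq\big(\kappa(1+\epsilon_K+2n\varphi)+\bar x\big)[-1,1]^n .
\end{equation}
Runs with $d=0$ and $|\delta_j|\le\varphi$ are stealthy for the ideal monitor, and the rows of $Q$ have disjoint supports. So $\cR^\star_{\Gamma,k}$ has positive volume.

Now put $g:=1/(b\omega)=\det(I-\lambda(A-LC))/\prod_{i=1}^{n-1}(z_i-\lambda)$. For all $L$, this function lies in one finite-dimensional space of summable sequences. So $\sum_{|l|\ge K}|g_l|\le\epsilon'_K\|g\|_1$, where $\epsilon'_K\to0$ does not depend on $L$.

Let $\xi\in\{\pm1\}^n$ and $k_i:=k-(2i-1)K$. Define $r_{k_i-l}:=h\xi_i\sign(g_l)$ for $|l|<K$ and $1\le i\le n$, and $r:=0$ elsewhere. These $n$ windows are disjoint and lie in $(0,k)$. The run $d=0$, $\delta=(1/\omega)*r$ has residual $r$, so it is stealthy. The $i$th entry of its state is $x_{k,i}=\kappa\big((bf^Kg)*r\big)_{k_i}$, and therefore
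\[
\xi_ix_{k,i}\ge\Lambda:=\kappa h\|g\|_1(1-2\epsilon'_K-\epsilon_K).
\]
Take $K$ so large that $\Lambda>0$. The convex hull of these $2^n$ states has support function at least $\Lambda\sum_i|y_i|$ in each direction $y$, so it contains $\Lambda[-1,1]^n$. The convex set $\cR_{\Gamma,k}(L,\Pi)$ thus contains this cube. Lemma~\ref{lem:cond} bounds $h\|g\|_1$ from below. Compare with \eqref{eq:smallcube}, choosing first $t$, then $K$, $1/\varphi$ and $\kappa$ large.

Part (c) is proved in Appendix~\ref{app:order}.
\end{proof}

\section{Synthesis Tools: One Monitor for All Attacks}

\subsection{Weighted Kalman Monitor}

For $\theta\in(0,1)$, take the Kalman filter for the fictitious covariances $I/\theta$ of $v$ and $I/(1-\theta)$ of $\eta$:
\begin{equation}\label{eq:ric}
P=APA^T+\frac{EE^T}{\theta}-L_\theta\Sigma L_\theta^T,\qquad \Sigma=CPC^T+\frac{FF^T}{1-\theta},\qquad L_\theta=APC^T\Sigma^{-1}.
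\end{equation}
Under Assumption~\ref{ass}, exactly one solution $P\ge0$ makes $A-L_\theta C$ Schur \cite[Appendix E]{KSH}. Define
\[
U=[U^v,\ U^\eta]:=\Sigma^{-1/2}H_{L_\theta}\diag\big(\theta^{-1/2}I_q,\ (1-\theta)^{-1/2}I_m\big),
\]
\[
\alpha:=\|U^v\|_1,\qquad\beta:=\|U^\eta\|_1,\qquad h:=\sqrt{\alpha^2+\beta^2},\qquad\Pi_\theta:=\Sigma^{-1}/h^2 .
\]
We choose $\theta$ by a fixed-point condition, in the spirit of Lewis' change of density \cite{Lewis}.

\begin{theorem}\label{thm:kalman}
Let Assumption~\ref{ass} hold. For every $\theta\in(0,1)$, the monitor $(L_\theta,\Pi_\theta)$ is feasible, $h\le2n+1$, and
\begin{equation}\label{eq:mu}
\mu(L_\theta,\Pi_\theta)\le h\max\big\{\alpha/\sqrt\theta,\ \beta/\sqrt{1-\theta}\big\}.
\end{equation}
In particular, $\theta=1/2$ gives $\mu\le\sqrt2\,(2n+1)^2$. For every $\epsilon>0$, the equation
\begin{equation}\label{eq:fix}
\theta=\frac{\alpha(\theta)^2+\epsilon}{h(\theta)^2+2\epsilon}
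\end{equation}
has a solution in $(0,1)$, and each solution gives $\mu\le h^2+\epsilon\le(2n+1)^2+\epsilon$.
\end{theorem}

\begin{proof}
The system $U$ has the realization
\[
\tilde A=A-L_\theta C,\quad\tilde B=\Big[\frac{E}{\sqrt\theta},\ \frac{-L_\theta F}{\sqrt{1-\theta}}\Big],\quad\tilde C=\Sigma^{-1/2}C,\quad\tilde D=\Big[0,\ \frac{\Sigma^{-1/2}F}{\sqrt{1-\theta}}\Big].
\]
Equations \eqref{eq:ric} give
\[
\tilde AP\tilde A^T+\tilde B\tilde B^T=P,\qquad\tilde AP\tilde C^T+\tilde B\tilde D^T=0,\qquad\tilde CP\tilde C^T+\tilde D\tilde D^T=I .
\]
Hence $\sum_lU_lU_l^T=I$, and $\sum_lU_{l+j}U_l^T=\tilde C\tilde A^{j-1}(\tilde B\tilde D^T+\tilde AP\tilde C^T)=0$ for $j\ge1$. So $U$ is co-inner and $\|U\|_\infty=1$. Since $U_0^v=0$, Minkowski's inequality and Lemma~\ref{lem:BD} yield
\[
h\le\sum_{l\ge0}\big(\|U^v_l\|^2+\|U^\eta_l\|^2\big)^{1/2}\le\|U_0^\eta\|+\sum_{l\ge1}\|U_l\|_F\le1+2n .
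\]

Put $s:=\Sigma^{-1/2}r$, so that the test reads $|s_k|\le h$. Without attacks, $s=\sqrt\theta\,U^v*v+\sqrt{1-\theta}\,U^\eta*\eta$. Then $|s_k|\le\sqrt\theta\,\alpha+\sqrt{1-\theta}\,\beta\le h$, which proves feasibility. Conversely, for any accepted sequence define
\[
v':=\theta^{-1/2}(U^v)^**s,\qquad\eta':=(1-\theta)^{-1/2}(U^\eta)^**s .
\]
These signals depend on future residuals, which Definition~\ref{def:price} allows. Since $UU^*=I$, we have $H_{L_\theta}*(v',\eta')=r$. Also $|v'_k|\le h\alpha/\sqrt\theta$ and $|\eta'_k|\le h\beta/\sqrt{1-\theta}$. This proves \eqref{eq:mu}.

At the stabilizing solution, the derivative of the Riccati equation with respect to $P$ is the invertible map $X\mapsto X-\tilde AX\tilde A^T$. By the implicit function theorem and uniqueness, $P$ is continuous in $\theta$, and hence so are $\alpha$ and $\beta$. Because $h\le2n+1$, the right-hand side of \eqref{eq:fix} stays in a compact subinterval of $(0,1)$. The intermediate value theorem gives a solution. At a solution, both $\alpha^2/\theta$ and $\beta^2/(1-\theta)$ are at most $h^2+2\epsilon$. So $\mu\le h\sqrt{h^2+2\epsilon}\le h^2+\epsilon$.
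\end{proof}

\begin{remark}
The design needs a bisection in $\theta$ with one Riccati equation per step. It returns the bound $h^2+\epsilon$ for the plant at hand, which may be far below the worst case. If $h$ is replaced by $2n+1$ in $\Pi_\theta$, the same proof gives the same worst-case bounds.
\end{remark}

\begin{remark}
The last condition in Assumption~\ref{ass} is necessary. Suppose $\xi^*A=z\xi^*$ and $\xi^*E=0$, with $\xi\ne0$ and $|z|=1$. Then \eqref{eq:err} gives $\xi^*e_{k+1}=z\xi^*e_k-\xi^*Lr_k$, and $\xi^*L\ne0$ because $A-LC$ is Schur. A small resonant sinusoid $r$ is accepted but admits no bounded $e$. So every feasible quadratic monitor has infinite price.
\end{remark}

\subsection{Security Metrics for Unknown $\Gamma$}

\begin{corollary}\label{cor}
Over the plants of order $n$ that satisfy Assumption~\ref{ass},
\[
\sup_{\text{plants}}\ \inf_{\text{feasible }(L,\Pi)}\mu(L,\Pi)=(2n+1)^2 .
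\]
For each such plant, let $\theta$ solve \eqref{eq:fix} and put $c:=(2n+1)^2+\epsilon$. Then, for every controller, every $\Gamma$, every $k$ and every set $\mathcal C$ of critical states,
\[
\Vol[\cR_{\Gamma,k}(L_\theta,\Pi_\theta)]\le c^n\Vol[\cR^\star_{\Gamma,k}],\qquad
\dist\big(\cR_{\Gamma,k}(L_\theta,\Pi_\theta),c\,\mathcal C\big)\ge c\dist\big(\cR^\star_{\Gamma,k},\mathcal C\big).
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:lower}(a), Theorem~\ref{thm:kalman} and Proposition~\ref{prop:sandwich}.
\end{proof}

By Theorem~\ref{thm:lower}(b), the worst-case volume ratio of the best quadratic monitor lies between $(2n-1)^{2n}$ and $(2n+1)^{2n}$ for $n\ge2$. These two numbers differ by a factor less than $8$.

Consider also the game of \cite[Section 5.5]{MSRN}, with the true volumes as entries. Replacing the monitor in every row by the single monitor $(L_\theta,\Pi_\theta)$ multiplies no entry by more than $c^n$. This holds even if the original rows use arbitrary feasible monitors.

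\subsection{Filtered Monitors}

Theorem~\ref{thm:kalman} pays the factor $2n+1$ twice: once to set the threshold, and once to recover a perturbation from the residual. A residual filter of bounded order can save one of these factors, up to a constant, but cannot save both.

\begin{theorem}\label{thm:filter}
\begin{enumerate}
\item[(a)] For all $n\ge1$, $N\ge0$ and $\epsilon>0$, there is a plant of order $n$ with one sensor, satisfying Assumption~\ref{ass}, on which every feasible filtered monitor of order $N$ has price at least $2n+1-\epsilon$.
\item[(b)] For all $(n,m,q)$ there is an $N$ such that every plant of these dimensions satisfying Assumption~\ref{ass} has a feasible filtered monitor of order $N$ and price at most $6n+2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix~\ref{app:filter}. For (a), take the plant of Theorem~\ref{thm:lower}(a) and the bounded signal
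\[
\eta^\circ_k:=2\sum_{j=0}^nz_j^{|k|}-1,\qquad\text{so that }\eta^\circ_0=2n+1 .
\]
Feasibility requires $\mathcal S$ to contain the set of attack-free values of $(\Phi*r)_k$. This set is compact and convex. Its support function in the direction $y$ is $\|\psi\|_1$, where $\psi:=y^T\Phi W_L$. Each such $\psi$ is stable and causal, has a realization of order $p:=N+n$, and vanishes at $z_1,\dots,z_n$. We claim that, given $\epsilon'>0$, for $t$ large all functions with these properties satisfy
\begin{equation}\label{eq:claim}
|(\psi*\eta^\circ)_k|\le(1+\epsilon')\|\psi\|_1\quad\text{for all }k.
\end{equation}
Then $r=W_L*\eta^\circ/(1+\epsilon')$ is accepted. Its only bounded explanation is $\eta^\circ/(1+\epsilon')$, which proves (a).

For $k<0$, the equations $\psi(z_j)=0$ give $(\psi*\eta^\circ)_k=-\sum_l\psi_l$. For $k\ge0$, they give
\[
(\psi*\eta^\circ)_k=\sum_{l\ge0}\psi_l(2Z_l-1),\qquad Z_l:=\mathbf 1_{\{l=k\}}+\sum_{j=1}^n\big(z_j^{|k-l|}-z_j^{k+l}\big)\in[0,n+1].
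\]
Fix $0<\tau\le1/(4p)$, and call $l$ \emph{near} if $l=k$ or $|k-l|<\tau k$. For large $t$ we have $\ln z_j/\ln z_{j+1}\ge3/\tau$ for $1\le j<n$. If $l$ is not near, then $k+l\le(3/\tau)|k-l|$. The intervals $[z_j^{k+l},z_j^{|k-l|}]$ then have disjoint interiors in $[0,1]$, so $Z_l\le1$.

If $k\le1/\tau$, the only near index is $l=k$, and $Z_k\to1$ as $t\to\infty$. Suppose $k>1/\tau$. Apply the Cayley--Hamilton theorem to the $i$th power of the state matrix of $\psi$, whose eigenvalues lie in the unit disc. This gives
\[
|\psi_l|\le\sum_{j=1}^p\binom pj|\psi_{l-ji}|\qquad\text{for }1\le i\le(l-1)/p .
\]
Summing over $i$ yields $\lfloor(l-1)/p\rfloor\,|\psi_l|\le2^p\|\psi\|_1$. There are at most $3\tau k$ near indices, and each has $\lfloor(l-1)/p\rfloor\ge k/(4p)$. Together they contribute at most $12\tau p\,2^p(2n+1)\|\psi\|_1$ to the sum. Choosing $\tau$ small and then $t$ large proves \eqref{eq:claim}.
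\end{proof}

\subsection{Comparison with the LMI Design}

The monitors of \cite[Lemma 5 and Appendix A]{MSRN} come from an invariant ellipsoid for the estimation error. For $F=I$, the LMIs there imply that some $a\in(0,1)$ and $S>0$ satisfy
\begin{equation}\label{eq:lmi}
\begin{gathered}
(A-LC)^TS(A-LC)\le aS,\qquad E^TSE\le I,\\
(Ce+\eta)^T\Pi(Ce+\eta)\le1\quad\text{whenever }e^TSe\le\tfrac{2-a}{1-a}\text{ and }|\eta|\le1 .
\end{gathered}
\end{equation}
The first line follows by Schur complements of principal submatrices, and the second is the containment that those LMIs certify. The single rate $a$ has to serve all modes of the plant, and this can be costly.

\begin{proposition}\label{prop:lmi}
Let $0<\tau<1$, $A=\diag(1-\tau,0)$, $E=\diag(\tau,1)$ and $B=C=F=I_2$. Every feasible $(L,\Pi)$ that satisfies \eqref{eq:lmi} has price at least $(256\tau)^{-1/6}$.
\end{proposition}

\begin{proof}
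Assume that the price $\mu$ is finite. By \eqref{eq:err}, every accepted $r$ satisfies
\begin{equation}\label{eq:ex}
r_{k+1}-(A-L)r_k=Ev_k+\eta_{k+1}-A\eta_k\quad\text{for some }(v,\eta)\in\mu\cD .
\end{equation}
The vector $e=(0,(1-a)^{-1/2})^T$ has $e^TSe\le1/(1-a)$, so the impulse with $r_0=e$ is accepted. The second entry of \eqref{eq:ex} at $k=-1$ gives $1-a\ge1/(4\mu^2)$.

Every constant $r$ of norm one is accepted too. Averaging \eqref{eq:ex} over time shows that the two rows of $I-(A-L)$ have norms at most $2\tau\mu$ and $2\mu$. The eigenvalues of $A-L$ have modulus at most $\sqrt a$. Therefore
\[
\frac1{64\mu^4}\le\Big(\frac{1-a}2\Big)^2\le(1-\sqrt a)^2\le|\det(I-A+L)|\le4\tau\mu^2 .\qedhere
\]
\end{proof}

On the same plants, Theorem~\ref{thm:kalman} gives price at most $25+\epsilon$ for every $\tau$. By Proposition~\ref{prop:converse}, the loss of each LMI monitor appears in the true stealthy reachable set for a suitable controller.

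\section{Conclusion}

We have compared residual monitors with the best monitor that raises no false alarms. In steady state and under Assumption~\ref{ass}, the worst-case price of an observer with a quadratic threshold is exactly $(2n+1)^2$. One weighted Kalman monitor achieves it, up to any $\epsilon$, for all controllers and attacked sensors. With residual filters of sufficiently large order, bounded in terms of the dimensions, the worst case is of order $n$.

The results concern the true reachable sets, and the Kalman design does not enforce the observer pole constraints of \cite{MSRN}. The lower bounds use plants with widely separated time scales, and they do not cover detectors with nonlinear memory such as CUSUM. Two quantitative questions remain open. Our proof of Theorem~\ref{thm:filter}(b) gives no explicit $N$. For controllers of order $n$, we only place the worst-case volume ratio between $(n/20)^n$ and $(2n+1)^{2n}$.

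\appendix

\section{Proof of Theorem \ref{thm:lower}(c)}\label{app:order}

Use the plant and the notation of part (b), and index the states by $i=0,\dots,n-1$. The controller has state $x^u$ and applies $u_k=\kappa(I-A)(1,\dots,1)^Tw_k$. The loop is again a stable cascade, and
\[
x_{k,i}=x^v_{k,i}+\kappa(T_i*w)_{k-1},\qquad T_i:=\frac{1-z_i}{1-z_i\lambda}.
\]
The $z_i$ are distinct, so attacks with $d=0$ and $|\delta_j|\le\varphi$ give $\cR^\star_{\Gamma,k}$ positive volume for $k\ge n$.

\emph{The ideal monitor.} Put $T_n:=0$ and $D_i:=T_i-T_{i+1}$, and let $b_l$ be the $l$th factor of $b$. Then $\|D_i\|_1\le2$, $\|b_l\|_1\le3$ and $\|(1-\lambda)T_j\|_1=2(1-z_j)$ for $j<n$. We also have
\[
b_l+1=\frac{(1+z_l)(1-\lambda)}{1-z_l\lambda},\qquad b_l-1=-(1+\lambda)T_l,\qquad D_i=\frac{(z_{i+1}-z_i)(1-\lambda)}{(1-z_i\lambda)(1-z_{i+1}\lambda)}\quad(i<n-1).
\]
It follows that
\[
\|(b_l+1)D_i\|_1\le\frac{8(1-z_i)}{1-z_l}\quad(l<i),\qquad\|(b_l-1)D_i\|_1\le\frac{4(1-z_l)}{1-z_{i+1}}\quad(l>i+1).
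\]
Both bounds tend to zero as $t\to\infty$. So in $bD_i$ all but at most two factors of $b$ can be replaced by $\pm1$, and $\limsup_t\|bD_i\|_1\le18$. Take $t$, then $1/\varphi$ and $\kappa$, large. The volume-preserving change of coordinates $x_i\mapsto x_i-x_{i+1}$, with $x_n:=0$, then maps $\cR^\star_{\Gamma,k}$ into $19\kappa[-1,1]^n$.

\emph{Quadratic monitors.} Let $\rho_j$ be as in the proof of Lemma~\ref{lem:cond}. For $\xi\in[-1,1]^n$, consider the run with $d=0$ and residual
\[
r_{k-1-l}=h\Big(\xi_0\rho_0^l+\sum_{j=1}^{n-1}\xi_j(\rho_j^l-\rho_{j-1}^l)\Big),\qquad0\le l<k,
\]
and $r=0$ at all other times. It is stealthy, and $x_k$ is linear in $\xi$. As $k\to\infty$, the determinant of this linear map tends to
\[
(\kappa h)^n\det[T_i(\rho_j)]_{i,j}\Big/\prod_{j=0}^{n-1}\omega(\rho_j).
\]
By \eqref{eq:fwd} and the inequality of arithmetic and geometric means, $h^n\ge(\gamma n)^n\prod_j\omega(\rho_j)$. As $t\to\infty$, $T_i(\rho_j)$ tends to $1$ if $j\ge i$ and to $0$ otherwise. So $\gamma^n\det[T_i(\rho_j)]>(19/20)^n$ for large $t$, independently of $L$. For large $k$ we get $\Vol[\cR_{\Gamma,k}(L,\Pi)]\ge(38\kappa n/20)^n$, while $\Vol[\cR^\star_{\Gamma,k}]\le(38\kappa)^n$. \hfill$\blacksquare$

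\section{Proof of Theorem \ref{thm:filter}(b)}\label{app:filter}

Take $\theta=1/2$ and $s=\Sigma^{-1/2}r$. Without attacks $s=U*d/\sqrt2$, where $|d_k|/\sqrt2\le1$, and Lemma~\ref{lem:BD} gives $\|U\|_1\le2n+1$. We would like to test the reconstructed perturbation $U^**s$, but $U^*$ is anticausal. We therefore split it into frequency bands and delay each band on its own time scale.

\subsection{Reduction}

Suppose we have stable causal filters $\Phi_c$ and integers $K_c$ such that
\begin{equation}\label{eq:goal}
\Big\|U^*-\sum_c\lambda^{-K_c}\Phi_c\Big\|_1\le\epsilon,\qquad\sum_c\|\Phi_cU\|_1\le4n+1+\epsilon .
\end{equation}
Complex filters are allowed, since their real and imaginary parts can be realized with twice as many states. Raise an alarm if $|s_k|>2n+1$, or if $|(\Phi_c*s)_k|>\|\Phi_cU\|_1$ for some $c$. This monitor is feasible. An accepted sequence is explained by $d'=\sqrt2\,U^**s$, and \eqref{eq:goal} gives
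\[
|d'_k|\le\sqrt2\,\big(4n+1+(2n+2)\epsilon\big)\le6n+2
\]
for a fixed small $\epsilon$.

If (b) fails, there is a sequence of plants of the given dimensions, indexed by $i$, such that plant $i$ has no feasible filtered monitor of order $i$ and price at most $6n+2$. It suffices to achieve \eqref{eq:goal} along a subsequence with filters of bounded order. We suppress the index $i$.

\subsection{A Tree of Time Scales}

We use the Blaschke--Potapov factorization \cite{AJL}. A stable rational co-inner function of McMillan degree $p\le n$ can be written as
\[
U=J\prod_{l=1}^{p}\big(I+(b_l-1)y_ly_l^*\big),\qquad b_l=\frac{1-\sigma_l-\bar\zeta_l\lambda}{1-(1-\sigma_l)\bar\zeta_l\lambda},
\]
with a constant matrix $J$ satisfying $JJ^*=I$, unit vectors $y_l$, $0<\sigma_l\le1$ and $|\zeta_l|=1$. For $0<\sigma\le1$ and $|\zeta|=1$, put $T_{\sigma,\zeta}:=\sigma/(1-(1-\sigma)\bar\zeta\lambda)$. Then $\|T_{\sigma,\zeta}\|_1=1$ and $\|(\lambda-\zeta)T_{\sigma,\zeta}\|_1=2\sigma$. On the unit circle $|1-(1-\sigma)\bar\zeta\lambda|\ge\max\{\sigma,|\lambda-\zeta|/2\}$, which gives
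\begin{equation}\label{eq:elem}
\begin{aligned}
|T_{\sigma,\zeta}|&\le\frac{2\sigma}{|\lambda-\zeta|},&|1-T_{\sigma,\zeta}|&\le\frac{|\lambda-\zeta|}{\sigma},\\
|b_l-1|&\le\frac{4\sigma_l}{|\lambda-\zeta_l|},\qquad&|b_l(\lambda)-b_l(\lambda')|&\le\frac{2|\lambda-\lambda'|}{\sigma_l}.
\end{aligned}
\end{equation}

Add an index $0$ with $\sigma_0=\zeta_0=1$. Pass to a subsequence on which $p$ is constant and all the ratios $\sigma_l/\sigma_j$ and $|\zeta_l-\zeta_j|/\sigma_j$ converge in $[0,\infty]$. Write $l\preceq j$ if both limits are finite. This relation is reflexive and transitive, and $l\preceq0$ for all $l$. If $l\prec j$ strictly, then $\sigma_l/\sigma_j\to0$. If $l$ and $j$ are incomparable, then $|\zeta_l-\zeta_j|/(\sigma_l+\sigma_j)\to\infty$. In particular, two indices that lie above a common index are comparable.

The equivalence classes therefore form a rooted tree with at most $n+1$ nodes. Represent each class by one index $c$, using $0$ for the root. Let $n_c$ be the number of indices $l\ge1$ in the class. Sums over $c'$ below run over the children of $c$. For a parameter $M\ge1$ and all large $i$, define
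\[
T_0:=1,\qquad T_c:=T_{M\sigma_c,\zeta_c}\ \ (c\ne0),\qquad\chi_c:=T_c-\sum_{c'}T_{c'} .
\]
Then $\sum_c\chi_c=1$.

\subsection{Localization}

Write $f\approx g$ if $\lim_{M\to\infty}\limsup_{i\to\infty}\|f-g\|_\infty=0$. For $l\ge1$, the bounds \eqref{eq:elem} give
\begin{align}
|T_c|\,|b_l-b_l(\zeta_c)|&\le4M\sigma_c/\sigma_l&&\text{if }c\prec l,\label{eq:f1}\\
|T_c|\,|b_l-1|&\le8(M\sigma_c+\sigma_l)/|\zeta_c-\zeta_l|&&\text{if $l$ and $c$ are incomparable},\label{eq:f2}\\
|1-T_c|\,|b_l-1|&\le(4\sigma_l+2|\zeta_l-\zeta_c|)/(M\sigma_c)&&\text{if }l\preceq c.\label{eq:f3}
\end{align}
All three right-hand sides are $\approx0$. We deduce that, for every $l\ge1$ outside the class of $c$, there is a constant $\xi_l$ of modulus one with $\chi_c(b_l-\xi_l)\approx0$.
\begin{itemize}
\item If $c\prec l$, take $\xi_l=b_l(\zeta_c)$. Apply \eqref{eq:f1} to $c$ and to its children, and note that $|b_l(\zeta_{c'})-b_l(\zeta_c)|=O(\sigma_c/\sigma_l)\to0$.
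\item If $l$ is incomparable with $c$, it is incomparable with every child of $c$. Take $\xi_l=1$ and use \eqref{eq:f2}.
\item If $l\prec c$, then $l\preceq c'$ for exactly one child $c'$, and $l$ is incomparable with the others. Take $\xi_l=1$. Apply \eqref{eq:f3} to $c$ and to this child, and \eqref{eq:f2} to the other children.
\end{itemize}

Let $U_c$ be $U$ with these $b_l$ replaced by $\xi_l$. It is co-inner of degree at most $n_c$, and $|\chi_c|\,\|U-U_c\|\approx0$. By \eqref{eq:f1}, also $|T_{c'}|\,\|U_c-U_c(\zeta_{c'})\|\approx0$ for each child. Hence
\begin{align*}
\chi_cU^*&\approx V_c:=T_cU_c^*-\sum_{c'}T_{c'}U_c(\zeta_{c'})^*,\\
\chi_cU^*U&\approx T_cU_c^*U_c-\sum_{c'}T_{c'}U_c(\zeta_{c'})^*U_c(\zeta_{c'}).
\end{align*}
All these functions are rational, with degree bounded in terms of $(n,m,q)$. By Lemma~\ref{lem:BD}, both approximations hold in $\|\cdot\|_1$ too.

The values of $U_c^*U_c$ are orthogonal projections, so $\|U_c^*U_c-I/2\|_\infty\le1/2$. Its coefficients at positive lags have a realization of order at most $n_c$, with the state matrix of $U_c$. Those at negative lags are their adjoints. Lemma~\ref{lem:BD} therefore gives $\|U_c^*U_c\|_1\le2n_c+1$. We have $\sum_cn_c\le n$, and the tree has at most $n+1$ nodes and $n$ edges. So, given $\epsilon'>0$, we can fix $M$ such that for all large $i$
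\begin{equation}\label{eq:loc}
\|\chi_cU^*-V_c\|_1\le\epsilon'\ \text{ for all }c,\qquad\sum_c\|\chi_cU^*U\|_1\le4n+1+\epsilon' .
\end{equation}

\subsection{Causal Filters of Bounded Order}

Fix $c$, and put $K_c:=\lceil R/\sigma_c\rceil$ with $R\ge1$. Each nonconstant factor of $U_c$ has $\sigma_l/\sigma_c$ bounded away from zero. Such a factor has $\|\cdot\|_1\le3$, and its coefficients beyond lag $j$ have total norm at most $2(1-\sigma_l)^j$. So, for a large $R$ independent of $i$, the function $\lambda^{K_c}U_c^*$ is within $\epsilon'$ in $\|\cdot\|_1$ of its causal part
\[
X(\lambda)=\sum_{j=0}^{K_c}X_j\lambda^j,\qquad\text{where }\sum_j\|X_j\|\le2n+1 .
\]
For each child, $\|(\lambda^{K_c}-\zeta_{c'}^{K_c})T_{c'}\|_1\le2M\sigma_{c'}K_c\to0$. The terms of $\lambda^{K_c}V_c$ that come from the children are thus approximated by filters of bounded order. It remains to approximate $T_cX$. At the root, $K_0$ is bounded and there is nothing to do.

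Let $c\ne0$, so that $\sigma_c\to0$. Rotating $\lambda$ preserves norms and orders, so assume $\zeta_c=1$. We use the classical approximation of a delay by a chain of first-order lags. Put $G:=T_{\nu\sigma_c,1}$ for a constant $\nu$. Then $G^\ell$ is the generating function of a sum $Y_\ell$ of $\ell$ independent geometric variables. For large $i$, each variable has mean between $1/(2\nu\sigma_c)$ and $1/(\nu\sigma_c)$, and variance at most $(\nu\sigma_c)^{-2}$. For every $j\le K_c$ there is therefore an $\ell(j)\le4\nu R$ with
\[
\mathbb E|Y_{\ell(j)}-j|\le\big(1+2\sqrt{\nu R}\big)/(\nu\sigma_c).
\]
Since $\|(\lambda^j-\lambda^{j'})T_c\|_1\le2M\sigma_c|j-j'|$, we obtain
\[
\Big\|T_cX-T_c\sum_jX_jG^{\ell(j)}\Big\|_1\le2M(2n+1)\big(1+2\sqrt{\nu R}\big)/\nu .
\]
This is at most $\epsilon'$ for a large $\nu$ independent of $i$. The approximating filter has at most $m(4\nu R+1)$ complex states.

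For all large $i$ we now have stable causal filters $\Phi_c$, of order bounded independently of $i$, with $\|\lambda^{-K_c}\Phi_c-\chi_cU^*\|_1\le4\epsilon'$. Together with \eqref{eq:loc}, $\sum_c\chi_c=1$ and $\|U\|_1\le2n+1$, this gives \eqref{eq:goal} when $\epsilon'$ is small enough. \hfill$\blacksquare$

\end{document}
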